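# OPTIMAL INVESTMENT WITHOUT ASYMPTOTIC ELASTICITY IN ONE-FACTOR MODELS: THE ROLE OF CORRELATION AND OF THE INITIAL SHARPE RATIO

Claude

*Autonomous unpublished manuscript*

Kramkov and Schachermayer [*Ann. Appl. Probab.* **13** (2003) 1504–1516] identified the finiteness of the dual value function as the exact condition for the duality theory of optimal investment. We ask whether, in a market driven by one time-homogeneous diffusion factor, this condition demands more than the finiteness of the maximal expected utility. In the Black–Scholes model it is known to do so. We prove that it does not if the factor is *uncorrelated* with the stock and the squared Sharpe ratio *starts below its supremum*. Every utility function with finite value then has an optimal strategy. Both conditions are necessary among models whose squared Sharpe ratio is bounded and bounded away from zero. In these models we also show that certain series of power utilities have finite value exactly when their coefficients belong to $\ell^\beta$, and we compute $\beta$.

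*Key words and phrases.* Utility maximization, incomplete markets, stochastic volatility, asymptotic elasticity, duality theory.

**1. Introduction and main results.** We work in the framework of [7], specialized to a diffusion model. Let $B$ and $W$ be independent Brownian motions with augmented natural filtration $(\mathcal F_t)$, and let $T>0$ be the horizon. The bond has constant price. The stock $S$ and a factor $\Theta$ satisfy

$$
\begin{aligned}
dS_t&=S_t\,\Sigma(\Theta_t)\,dR_t,\qquad dR_t=\lambda(\Theta_t)\,dt+dB_t,\\
d\Theta_t&=b(\Theta_t)\,dt+\rho\,dB_t+\sqrt{1-\rho^2}\,dW_t,\qquad \Theta_0=\theta_0 .
\end{aligned}\tag{1}
$$

Here $\rho\in[-1,1]$, the functions $\Sigma>0$ and $\lambda$ are continuous on an open interval $O$, and $b$ is locally Lipschitz on $O$. We assume that $\Theta$ never leaves $O$. A smooth positive diffusion coefficient for the factor can be reduced to 1 by a change of variable. The function $\lambda$ is the Sharpe ratio, and we put

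$$
k=\lambda^2,\qquad k_0=k(\theta_0),\qquad \underline k=\inf_O k,\qquad \bar k=\sup_O k,
$$

$$
K_t=\int_0^t k(\Theta_s)\,ds,\qquad Z=\mathcal E\Big(-\int\lambda(\Theta)\,dB\Big).
$$

In all our results either $\rho=0$ or $\lambda$ is bounded. Hence $Z$ is a martingale and $Z_T$ is the density of an equivalent local martingale measure.

Let $\mathcal X(x)$ be the family of nonnegative wealth processes $X=x+\int H\,dR$. Let $\mathcal Y(y)$ be the family of processes $Y\ge0$ with $Y_0=y$ such that $XY$ is a supermartingale for every $X\in\mathcal X(1)$. A *utility function* is a strictly increasing, strictly concave, continuously differentiable $U:(0,\infty)\to\mathbf R$ with $U'(0)=\infty$ and $U'(\infty)=0$. With $V(y)=\sup_{x>0}[U(x)-xy]$, the primal and dual value functions are

$$
u(x)=\sup_{X\in\mathcal X(x)}\mathbb E[U(X_T)],\qquad v(y)=\inf_{Y\in\mathcal Y(y)}\mathbb E[V(Y_T)].\tag{2}
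$$

We compare the two conditions

$$
u(x)<\infty\quad\text{for some }x>0,\tag{3}
$$

$$
v(y)<\infty\quad\text{for all }y>0.\tag{4}
$$

THEOREM 1 ([7], Theorems 1 and 2 and Note 1). *Under* (3) *the function $u$ is finite everywhere. Condition* (4) *holds if and only if* (3) *holds and*

$$
\lim_{x\to\infty}u(x)/x=0.\tag{5}
$$

*In that case the primal problem has a unique solution for every $x>0$, the function $u$ is a utility function, and the infimum defining $v$ may be taken over equivalent local martingale measures.*

Condition (3) only says that the problem is well posed. It implies (4) if the asymptotic elasticity $\limsup_{x\to\infty}xU'(x)/U(x)$ is less than 1, and for every other $U$ there is a model in which the implication fails [6].

For a fixed model less is known. In finite discrete time, (3) alone yields an optimizer, by Rásonyi and Stettner [10]; Dimitrov and Kühn [3] give a new proof and an extension. In continuous time, (4) holds for every $U$ if some martingale density is bounded away from zero; compare [5], Theorem 5.1. In the Black–Scholes model with nonzero drift, however, there are utility functions with finite value and no optimizer. See Jin, Xu and Zhou [5], Examples 2.3 and 3.1, and Kreps and Schachermayer [8], Proposition 1.

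One would expect such examples to persist when the coefficients become random. We know of no published work on the following question.

*In which of the models* (1) *does* (3) *imply* (4) *for every utility function?*

Our main result shows that the expectation is wrong for a large class of models. It places no growth condition on $U$ or on $\lambda$.

THEOREM 2. *Assume that*

$$
\rho=0\qquad\text{and}\qquad k_0<\bar k\le\infty .\tag{6}
$$

*Then* (3) *implies* (4) *for every utility function $U$.*

For the converse we assume that

$$
\bar k>0,\qquad\text{and}\qquad 0<\underline k\le\bar k<\infty\ \text{ if }\rho\ne0.\tag{7}
$$

When $\bar k<\infty$ we define

$$
\beta=\frac{\bar k}{\bar k-k_0}\ \text{ if (6) holds},\qquad \beta=\infty\ \text{ otherwise},
$$

and $m_p=\sup_{X\in\mathcal X(1)}\mathbb E[X_T^p]$ for $0<p<1$. The utility function $x^p/m_p$ has value 1 at initial capital 1. The next theorem describes how such utility functions add up.

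THEOREM 3. *Assume* (7) *and $\bar k<\infty$. There is a sequence $p_n\uparrow1$ such that, for every bounded sequence $a=(a_n)\neq0$ of nonnegative numbers,*

$$
U_a(x)=\sum_{n\ge1}a_n\,x^{p_n}/m_{p_n}
$$

*is a utility function with the following properties*:

1. *$U_a$ satisfies* (3) *if and only if $a\in\ell^\beta$.*
2. *$U_a$ satisfies* (4) *if and only if $a\in\ell^\beta$ and $a_n\to0$.*

The two conditions on $a$ differ precisely when $\beta=\infty$. This gives the following classification.

THEOREM 4. *Assume* (7). *The following assertions are equivalent*:

1. *Every utility function satisfying* (3) *satisfies* (4).
2. *For every utility function satisfying* (3), *the primal problem with $x=1$ has a solution.*
3. *$\rho=0$ and $k_0<\bar k$.*

PROOF. We admit Theorems 2 and 3, which are proved in Sections 2 and 3. Theorem 2 gives $3\Rightarrow1$, and Theorem 1 gives $1\Rightarrow2$.

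For $2\Rightarrow3$ we use the inequality of Simons [11]. It states that if $(f_j)$ is a uniformly bounded sequence of functions on a set, and every countable convex combination of the $f_j$ attains its supremum, then

$$
\sup\limsup_j f_j\ \ge\ \inf\{\sup f: f\in\operatorname{conv}(f_1,f_2,\dots)\}.
$$

Suppose that assertion 3 fails. Then $\bar k<\infty$ and $\beta=\infty$. On $\mathcal X(1)$ define

$$
f_j(X)=\sum_{n\ge j}\mathbb E[X_T^{p_n}]/m_{p_n}.
$$

By Theorem 3 these functions are uniformly bounded, and therefore they tend to 0 pointwise. A finite convex combination of them contains some term of the series with weight 1, so its supremum is at least 1. Hence some countable convex combination does not attain its supremum. It has the form $X\mapsto\mathbb E[U_a(X_T)]$ with $a_n\uparrow1$, and so assertion 2 fails. □

NOTE 1. The inequality $k_0<\bar k$ holds for every $\theta_0$ if $|\lambda|$ does not attain its supremum. Theorem 2 thus covers the uncorrelated Kim–Omberg model. It also covers the uncorrelated Hull–White and Heston models (the latter under the Feller condition) when the Sharpe ratio is a nonzero multiple of a nonzero power of the volatility.

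The example $O=\mathbf R$, $\lambda(\theta)=1+\varepsilon\tanh\theta$ shows how abrupt the dichotomy is. For $\varepsilon=0$ there are well-posed problems without a solution. For $0<\varepsilon<1$ and $\rho=0$ there are none, and any $\rho\ne0$ brings them back.

NOTE 2. The theorems concern a critical case. Let $\underline k>0$ and $U(0)=0$. On an interval $[T,T']$ a digital option multiplies wealth by $z$ with conditional probability at least $\gamma(z)$, where $z\gamma(z)\to\infty$. The value for horizon $T'$ and capital 1 is then at least $\gamma(z)u(z)$. Hence (3) for some $T'>T$ implies (5) for $T$. The question is what happens at the last horizon with finite value.

NOTE 3. The assumption $\underline k>0$ in (7) cannot simply be dropped. Let $\rho\neq0$ and let $\lambda$ be smooth with compact support. By Itô's formula, the martingale density $\mathcal E(-\rho^{-1}\int\lambda(\Theta)(d\Theta-b(\Theta)dt))_T$ is bounded away from zero, so (4) always holds. We do not treat correlated models with unbounded $\lambda$, such as the correlated Heston model.

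NOTE 4. Informally, (4) fails when $U$ contains infinitely many almost linear parts of comparable worth, of which the capital can serve only one. Under (6) each part must be exploited on its own short time scale after time 0. On that scale the factor changes its worth by a random multiple of order one, and these multiples are nearly independent. By waiting for a favorable one, the investor would obtain infinite expected utility.

**2. The uncorrelated model.** The value function of $U(\cdot+1)-U(1)$ lies between $u(x)-U(1)$ and $u(x+1)-U(1)$. This replacement therefore affects neither (3) nor (5). In this section $U$ is any continuous, increasing, concave function on $[0,\infty)$ with $U(0)=0$.

We write $\mathbb P_\theta$ when $\Theta_0=\theta$, and define

$$
u(t,\theta,x)=\sup_{X\in\mathcal X(x)}\mathbb E_\theta[U(X_{T-t})]\in[0,\infty].
$$

A wealth process is *elementary* if it is bounded and equals $x\mathcal E(\int\pi\,dR)$ with bounded $\pi$.

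We use two standard consequences of Girsanov's theorem. First, the law of $\Theta$ has full *support* among the continuous $O$-valued paths starting at $\theta$. Second, as $r\to0$, the $\mathbb P_\theta$-law of $(r^{-1/2}(\Theta_{rs}-\theta))_{s\ge0}$ converges to Wiener measure. The convergence is in total variation on bounded time intervals and is locally uniform in $\theta$. We refer to this as *scaling*.

The proof of Theorem 2 rests on five lemmas, the first two of which hold for every $\rho$. The first is the dynamic programming principle; see [1, 2] for the method.

LEMMA 1. *The function $u(t,\theta,x)$ is lower semicontinuous, nonincreasing in $t$ and concave in $x$. The supremum defining it may be restricted to elementary processes. For a stopping time $\tau\le T-t$,*

$$
\mathbb E_\theta[U(X_{T-t})\mid\mathcal F_\tau]\le u(t+\tau,\Theta_\tau,X_\tau)\quad\text{for elementary }X,\tag{8}
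$$

$$
\mathbb E_\theta[u(t+\tau,\Theta_\tau,X_\tau)]\le u(t,\theta,x)\quad\text{for all }X\in\mathcal X(x).\tag{9}
$$

PROOF. Monotonicity and concavity are clear. To restrict the supremum, replace $X$ by $(1-\varepsilon)X+\varepsilon x$, truncate $\pi$, stop at a high level, and apply Fatou's lemma.

Regard a bounded $\pi$ as a predictable functional of $(B,W)$. Its expected utility is lower semicontinuous in $(t,\theta,x)$, again by Fatou's lemma. Hence $u$ is lower semicontinuous and, by Lindelöf's theorem, is the supremum over a countable family of such $\pi$. Switching at time $\tau$ to the first nearly optimal member of this family gives (9). Given $\mathcal F_\tau$, the continuation of a bounded $\pi$ is a functional of the same kind of the restarted Brownian motions. This gives (8). □

LEMMA 2. *If $u(0,\theta_0,1)<M<\infty$, then almost surely $u(t,\Theta_t,1)\le M$ for all sufficiently small $t$.*

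PROOF. The set $G=\{(t,\theta):u(t,\theta,1)>M\}$ is relatively open. If $(t,\Theta_t)$ visits $G$, it therefore does so at a rational time. Apply (9), with $X=1$, at the first visit among finitely many rational times, and let the finite set increase. We find that $G$ is visited with probability at most $u(0,\theta_0,1)/M<1$. Blumenthal's zero–one law gives the result. □

From now on in this section $\rho=0$. In the clock $K$ the market is a Black–Scholes market. The next lemma says that an extra amount $l$ of this clock, received at the end, is at least as useful as a digital bet placed at the beginning. The bet is that of quantile hedging [4].

For $z>1$ define $c_z$ by $\mathbb P[W_1\ge c_z]=1/z$, so that $c_z\sim\sqrt{2\log z}$ as $z\to\infty$. Put

$$
\gamma(l,z)=z^{-1}\exp(c_z\sqrt l-l/2).
$$

LEMMA 3. *Let $\tau\le T$ be a stopping time of $W$ with $K_\tau$ bounded. Let $X\in\mathcal X(z)$ be elementary, where $z>1$, and let $l>0$. There is $X'\in\mathcal X(1)$ such that*

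$$
\mathbb E_\theta[f(X'_{\tau'})\mid W]\ge\gamma(l,z)\,\mathbb E_\theta[f(X_\tau)\mid W]\qquad\text{on }\{K_{\tau'}\ge K_\tau+l\}
$$

*for every stopping time $\tau'\le T$ of $W$ and every $\sigma(W)$-measurable random concave function $f:[0,\infty)\to[0,\infty]$.*

PROOF. Replace $\lambda(\Theta_t)$ by 1 for $t>T$, so that $K_\infty=\infty$. Put

$$
\kappa_s=\inf\{t:K_t>s\},\qquad N_s=\int_0^{\kappa_s}\lambda(\Theta)\,dR,\qquad 0\le s\le l^*:=l+\|K_\tau\|_\infty .
$$

Given $W$, the time change is deterministic. Hence $N$ is a Brownian motion with unit drift, independent of $W$. Under $d\mathbb Q=Z_{\kappa_{l^*}}d\mathbb P_\theta=e^{-N_{l^*}+l^*/2}d\mathbb P_\theta$ it is a standard Brownian motion independent of $W$. The random variable $\bar X=\mathbb E[X_\tau\mid N,W]$ is the same under both measures.

Write $X_\tau=z+\int H\,dR$ with $H=0$ after $\tau$. Itô's representation theorem and isometry, applied under $\mathbb Q$ conditionally on $W$, give

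$$
\bar X=z+\int_0^{K_\tau}h_s\,dN_s,\qquad h_s=\mathbb E_{\mathbb Q}\big[(H/\lambda(\Theta))_{\kappa_s}\,\big|\,N_{[0,s]},W\big].
$$

Here $\lambda(\Theta_{\kappa_s})\ne0$ for almost every $s$. The process $z+\int_0^sh\,dN$ is nonnegative, being a conditional expectation of $X_\tau$. The increments of $W$ after $\kappa_s$ are independent of $\mathcal F_{\kappa_s}$. Therefore $h_s=h_s(N,W)$ depends only on $N_{[0,s]}$ and $W_{[0,\kappa_s]}$.

Let $D=\{N_l\ge c_z\sqrt l\}$. Then $\mathbb Q[D]=1/z$ and $\mathbb P_\theta[D]=\mathbb E_{\mathbb Q}[e^{N_l-l/2};D]\ge\gamma(l,z)$. With $N'_s=N_{l+s}-N_l$, define

$$
\eta_s=z\,\mathbb Q[D\mid N_{[0,s]}]\quad(s\le l),\qquad
\eta_s=1_D\Big(z+\int_0^{s-l}h_r(N',W)\,dN'_r\Big)\quad(s\ge l),
$$

where $h_r=0$ for $r>K_\tau$. This is a nonnegative stochastic integral with respect to $N$, starting at 1. Its integrand at $s$ is $\mathcal F_{\kappa_s}$-measurable, because $\kappa_{s-l}\le\kappa_s$. Thus $X'_t=\eta_{K_t}$ belongs to $\mathcal X(1)$.

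Given $W$, on $\{K_{\tau'}\ge K_\tau+l\}$, the variable $X'_{\tau'}$ is the product of $1_D$ and an independent copy of $\bar X$. Jensen's inequality $\mathbb E[f(\bar X)\mid W]\ge\mathbb E[f(X_\tau)\mid W]$ completes the proof. □

We now show that time is worth more than the initial Sharpe ratio suggests. The reason is that spare time can be spent on a loop of the factor at a place where $k$ is larger. Inserting a loop is a familiar device in ratio limit theorems for Markov chains.

LEMMA 4. *Assume $u(0,\theta_0,1)<\infty$ and $k_0<k_1<\bar k$. There are a compact interval $J\subset O$ with $\theta_0$ in its interior, positive constants $C,r_0,z_0$, and a function $\omega(z)=o(z)$ as $z\to\infty$, such that*

$$
u(t+r,\theta,z)\le Cz\,u(t,\theta,1)\exp\big(-\sqrt{2k_1r\log z}\big)+\omega(z)\tag{10}
$$

*for $\theta\in J$, $0\le r\le r_0$, $0\le t\le T-r$ and $z\ge z_0$.*

PROOF. The case $r=0$ follows from concavity, so let $r>0$. Choose $k_1<k_2<k_3<k_4<\bar k$. Let $I$ be the component of $\{k<k_3\}$ containing $\theta_0$, and take $J\subset I$. Let $\tau$ be the exit time of $\Theta$ from $I$. Put $h=T-t-r$ and let $X\in\mathcal X(z)$ be elementary.

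We first treat the paths that stay in $I$. For $l<\bar kT$ the support property gives $\mathbb P[K_T\ge l]>0$. Lemma 3, applied with the stopping time 0, shows that

$$
u(0,\theta_0,1)\ge\mathbb P[K_T\ge l]\,\gamma(l,x)\,U(x),\qquad x>1.
$$

Taking $l>k_4T$, we get $U(x)\le C_1x\exp(-\sqrt{2k_4T\log x})$ for $x\ge1$. Consequently,

$$
V(y)\le U(1)+C_1\exp\Big(\frac{(\log^+(C_1/y))^2}{2k_4T}\Big).
$$

Given $W$, the variable $-\log Z_h$ is Gaussian with mean $K_h/2$ and variance $K_h$. On $\{\tau>h\}$ we have $K_h\le k_3T<k_4T$. Hence, for every $y>0$,

$$
\mathbb E_\theta[U(X_h);\tau>h]\le yz+\mathbb E_\theta[V(yZ_h);\tau>h]\le yz+C(y),
$$

where $C(y)<\infty$ does not depend on $\theta$, $h$ or $X$. The function $\omega(z)=\inf_y[yz+C(y)]$ is $o(z)$. By (8),

$$
\mathbb E_\theta[U(X_h)]\le\mathbb E_\theta[f(X_{\tau\wedge h})]+\omega(z),\qquad f=u(t+r+\tau,\Theta_\tau,\cdot)\,1_{\{\tau\le h\}}.\tag{11}
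$$

For the paths that leave $I$, let $\tau'$ be the first time $s\ge\tau$ with $K_s\ge K_\tau+k_2r$ and $\Theta_s=\Theta_\tau$. The exit point takes at most two values, and $k=k_3$ at both. A Brownian motion has a zero in $(k_2/k_3,1)$ with positive probability. By scaling there are $c,r_0>0$ such that

$$
\mathbb P_\theta[\tau'\le\tau+r\mid\mathcal F_\tau]\ge c\qquad\text{on }\{\tau<\infty\},\quad r\le r_0 .
$$

Let $X'$ be given by Lemma 3 for $\tau\wedge h$ and $l=k_2r$. Apply (9) at $\tau'\wedge(T-t)$ and use the monotonicity of $u$ in time:

$$
u(t,\theta,1)\ge\mathbb E_\theta[f(X'_{\tau'});\,\tau\le h,\ \tau'\le\tau+r]\ge c\,\gamma(k_2r,z)\,\mathbb E_\theta[f(X_{\tau\wedge h})].
$$

Since $c_z\sqrt{k_2}\ge\sqrt{2k_1\log z}$ for large $z$, this and (11) give (10). □

To use (10) at the point $(t,\Theta_t)$, we need an earlier time at which the value at the *same* level of the factor is bounded. The next lemma provides such a time $g(\Theta_t)$, and makes $t-g(\Theta_t)$ behave almost like $t$.

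LEMMA 5. *Let $u(0,\theta_0,1)<M<\infty$, let $J\subset O$ be a compact interval with $\theta_0$ in its interior, and let $\delta,\varepsilon\in(0,1)$. For all sufficiently small $t_1>0$ there are a function $g$ on $\mathbf R$ with Lipschitz derivative and a stopping time $\zeta\le t_1$ of $W$ such that*

$$
\mathbb P[\zeta<t_1]\le\varepsilon,\qquad 0\le g(\theta)\le2\delta(\theta-\theta_0)^2,\qquad |g''|\le8\delta\ \text{ a.e.},
$$

*and, for $t\le\zeta$,*

$$
\Theta_t\in J,\qquad g'(\Theta_t)^2\le24\delta\,(t-g(\Theta_t)),\qquad u(g(\Theta_t),\Theta_t,1)\le M.\tag{12}
$$

PROOF. For $\theta\in J$ let $g_0(\theta)=\sup\{t\in[0,2t_1]:u(t,\theta,1)>M\}$. Put $g_0(\theta)=0$ if this set is empty or $\theta\notin J$. Following Lasry and Lions [9], define

$$
g_j(\theta)=\sup_{\theta'}[g_0(\theta')-j\delta(\theta-\theta')^2]\quad(j=1,2),\qquad
g(\theta)=\inf_{\theta'}[g_2(\theta')+4\delta(\theta-\theta')^2].
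$$

The functions $g_1$, $g_2$ and $g$ are continuous, and

$$
g_0\le g,\qquad g(\theta+h)\le g_2(\theta+h)\le g_1(\theta)+2\delta h^2.\tag{13}
$$

The function $g-4\delta\theta^2$ is concave. Since $g_2+2\delta\theta^2$ is convex, so is

$$
g(\theta)+4\delta\theta^2=\inf_{\theta'}[g_2(\theta')+2\delta\theta'^2+2\delta(2\theta-\theta')^2].
$$

Thus $g'$ is Lipschitz and $|g''|\le8\delta$. Taylor's formula and (13) give $g'(\theta)h-6\delta h^2\le g_1(\theta)-g(\theta)$ for all $h$, that is,

$$
g'^2\le24\delta\,(g_1-g).\tag{14}
$$

Let $\zeta=t_1\wedge\inf\{t:t<g_1(\Theta_t)\text{ or }\Theta_t\notin J\}$. Suppose that $\Theta_t=\theta\in J$ and $t<g_1(\theta)$. Then there is $\theta'\in J$ with $t+\delta(\theta-\theta')^2<g_0(\theta')$. By scaling and the support property, the factor passes from $\theta$ to $\theta'$ within time $\delta(\theta-\theta')^2$ with probability at least $c>0$. The constant $c$ depends on $\delta$ and $J$, but not on $t_1$. At the time $s$ of this passage, $s\le2t_1$ and $u(s,\Theta_s,1)>M$.

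Using the Markov property at rational times, as in Lemma 2, we obtain

$$
\mathbb P[\zeta<t_1]\le\mathbb P[\Theta\text{ leaves }J\text{ by time }t_1]+c^{-1}\,\mathbb P[u(s,\Theta_s,1)>M\text{ for some }s\le2t_1].
$$

By Lemma 2 this is at most $\varepsilon$ for small $t_1$. In particular $g_1(\theta_0)=0$, since otherwise $\zeta=0$. The bounds on $g$ now follow from (13).

For $t\le\zeta$ we have $\Theta_t\in J$ and $g_1(\Theta_t)\le t$, so (14) gives the second assertion of (12). Moreover, $g_0(\Theta_t)\le g(\Theta_t)\le t_1$. Hence $u(s,\Theta_t,1)\le M$ for $g(\Theta_t)<s\le2t_1$, and lower semicontinuity gives the last assertion. □

PROOF OF THEOREM 2. By Theorem 1 it suffices to prove (5). Fix $M>u(0,\theta_0,1)$ and $k_1\in(k_0,\bar k)$, and apply Lemma 4. Shrinking $J$, we find constants with

$$
\max_Jk\le k'<k''<k_1 .
$$

Let $\varepsilon\in(0,1)$. Choose $w^*>\sqrt{2k''}$ so large that

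$$
C\exp\Big(-\sqrt{(k_1/k'')(w^{*2}-2k'')}\Big)\le\tfrac12\varepsilon e^{-w^*}.\tag{15}
$$

Next choose $\delta>0$ so small that

$$
(11+12w^*)\,\delta<1-k'/k'',\qquad \mathbb P[4\delta W_1^2>1]<\tfrac12\varepsilon^2e^{-2w^*}.\tag{16}
$$

By Lemma 5 and scaling, we can choose $t_1\le r_0$, $g$ and $\zeta$ such that $\max_J|b|\sqrt{24\delta t_1}\le\delta$ and the event

$$
A=\{\zeta<t_1\}\cup\{g(\Theta_{t_1})>t_1/2\}
$$

has probability at most $\varepsilon^2e^{-2w^*}$. The martingale $\chi_t=\mathbb E[\varepsilon^2+e^{2w^*}1_A\mid\mathcal F_t]$ then satisfies $\chi_0\le2\varepsilon^2$. Since $A$ depends only on $W$, we may write $d\chi=\chi\varphi\,dW$.

Let $z$ be large; how large will not depend on the strategy. Let $X=z\mathcal E(\int\pi\,dR)$ be elementary, with upper bound $\bar x$. Put

$$
\xi=\log X,\qquad\psi_t=t-g(\Theta_t)+\frac1{\log\bar x},\qquad w=\sqrt{2k''\psi\xi},\qquad\Phi=Xe^{-w}\sqrt\chi .
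$$

Note that $w_0\le\sqrt{2k''}<w^*$. We consider these processes up to the time

$$
\tau=\zeta\wedge\inf\{t:w_t=w^*\text{ or }X_t=\sqrt z\}.
$$

We claim that $\Phi$ is a supermartingale on $[0,\tau]$. Itô's formula applies to $g$, and gives $d\psi=\mu\,dt-g'\,dW$ with $\mu=1-bg'-\frac12g''\ge1-5\delta$. Also $g'^2\le24\delta\psi$, by (12). Since $\rho=0$, the process $\xi$ has zero covariation with $\psi$ and $\chi$. The drift of $d\Phi/\Phi$ is therefore $D_1+D_2$, where, with $\alpha=w/(2\xi)$,

$$
D_1=(1-\alpha)\pi\lambda-\frac{\pi^2}2\,\alpha\Big(1-\alpha-\frac1{2\xi}\Big),
$$

$$
D_2=-\frac{w\mu}{2\psi}+\frac{wg'^2}{8\psi^2}-\frac{\varphi^2}4+\frac12\Big(\frac{wg'}{2\psi}+\frac\varphi2\Big)^2 .
$$

On $[0,\tau]$ we have $\alpha+1/(2\xi)\le\varepsilon_z:=(w^*+1)/\log z$. Maximizing over $\pi$ and using $\xi=w^2/(2k''\psi)$, we get

$$
D_1\le\frac{k'}{2\alpha(1-\varepsilon_z)}=\frac w{2\psi}\cdot\frac{k'}{k''(1-\varepsilon_z)} .
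$$

The inequality $\frac12(x+y)^2\le x^2+y^2$ gives

$$
D_2\le\frac w{2\psi}\,(-\mu+6\delta+12\delta w)\le\frac w{2\psi}\big(-1+(11+12w^*)\delta\big).
$$

By (16), $D_1+D_2\le0$ for large $z$. This proves the claim, and so $\mathbb E[\Phi_\tau]\le\sqrt2\,\varepsilon z$.

Next we show that, for large $z$,

$$
u(\tau,\Theta_\tau,X_\tau)\le M\Phi_\tau+M\sqrt z.\tag{17}
$$

By (12), monotonicity in time and concavity, the left side is at most $MX_\tau$. This settles the case $X_\tau=\sqrt z$.

If $w_\tau=w^*$, then $r=\tau-g(\Theta_\tau)$ satisfies $2k''r\xi_\tau\ge w^{*2}-2k''$. Apply (10) with $t=g(\Theta_\tau)$, and use (12) and (15). Since $X_\tau\ge\sqrt z$ and $\chi\ge\varepsilon^2$, we obtain, for large $z$,

$$
u(\tau,\Theta_\tau,X_\tau)\le\tfrac12M\varepsilon e^{-w^*}X_\tau+\omega(X_\tau)\le M\varepsilon e^{-w^*}X_\tau\le M\Phi_\tau .
$$

Finally, the $\mathcal F_\tau$-measurable event $\{\tau=\zeta\}$ is contained in $A$ for large $z$. Indeed, if $\tau=\zeta=t_1$, then

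$$
t_1-g(\Theta_{t_1})\le\psi_{t_1}\le\frac{w^{*2}}{k''\log z}<\frac{t_1}2 .
$$

On this event we thus have $\chi_\tau\ge e^{2w^*}$ and $\Phi_\tau\ge X_\tau$. This proves (17).

From (8) and (17) we get $\mathbb E[U(X_T)]\le M(\sqrt2\,\varepsilon z+\sqrt z)$. Hence $\limsup_{z\to\infty}u(z)/z\le\sqrt2M\varepsilon$. As $\varepsilon$ was arbitrary, (5) follows. □

**3. Series of power utilities.** Throughout this section the assumptions of Theorem 3 are in force. We write $q=p/(1-p)$, denote by $m_p(t,\theta)$ the function $u(t,\theta,1)$ for $U(x)=x^p$, and put

$$
\Xi^p_t=m_p(t,\Theta_t)/m_p .
$$

For $X=\mathcal E(\int\pi\,dR)$ we have

$$
X^p=\mathcal E\Big(p\int\pi\,dB\Big)\exp\int\Big(p\pi\lambda-\frac{p(1-p)}2\pi^2\Big)dt.\tag{18}
$$

The last integrand is at most $qk/2$, with equality for $\pi=\lambda/(1-p)$. Applying this on the final interval of length $r$, we obtain from Lemma 1

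$$
e^{q\underline kr/2}\,m_p(t+r,\theta)\le m_p(t,\theta)\le e^{q\bar kr/2}\,m_p(t+r,\theta).\tag{19}
$$

For $\rho=0$, conditioning on $W$ in (18) gives the known formula (see [12])

$$
m_p(t,\theta)=\mathbb E_\theta[\exp(qK_{T-t}/2)].\tag{20}
$$

By (7), (19) and (20), $m_p\to\infty$ as $p\to1$.

Fix a compact interval $J\subset O$ with $\theta_0$ in its interior, and let

$$
\sigma=T\wedge\inf\{t:Z_t=1/2\text{ or }\Theta_t\notin J\}.
$$

Then $\sigma>0$ almost surely, and $\mathbb E[X_\sigma]\le2$ for every $X\in\mathcal X(1)$.

The proof of Theorem 3 uses two lemmas. The first describes $m_p(t,\theta)$ near the starting point.

LEMMA 6. *Let $\rho=0$ and $\nu=\sqrt{\bar k-k_0}$. There is $c\in[0,1]$ such that, along some sequence $p\to1$,*

$$
\frac{m_p(s/q,\ \theta_0+y/\sqrt q)}{m_p}\ \longrightarrow\ F(s,y):=e^{-\bar ks/2}\big(ce^{\nu y}+(1-c)e^{-\nu y}\big)
$$

*locally uniformly in $(s,y)\in[0,\infty)\times\mathbf R$.*

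PROOF. Put $L_h=\frac q2(\bar kh-K_h)$ and $\phi(h,\theta)=\mathbb E_\theta[e^{-L_h}]$. By (20), the ratio in question equals

$$
e^{-\bar ks/2}\,\phi(T-s/q,\ \theta_0+y/\sqrt q)\,/\,\phi(T,\theta_0).
$$

The function $\phi$ is nonincreasing in $h$. The support property gives $\inf_J\phi(T,\cdot)\ge e^{-o(q)}$.

We first show that, for fixed $s>0$,

$$
\frac{\phi(h+s/q,\theta)}{\phi(h,\theta)}\to1\qquad\text{uniformly in }h\in[T/2,T],\ \theta\in J.\tag{21}
$$

Let $\tau$ be the hitting time of $\{k\ge\bar k-\varepsilon\}$, and let $\tau'$ be the first return to $\Theta_\tau$ after $\tau+s/q$. For $\theta\in J$ the point $\Theta_\tau$ ranges over a compact set. On $\{\tau\le h\}$ we have $L_{h+s/q}\le L_{\tau'+h-\tau}$. The strong Markov property at $\tau$ and $\tau'$ therefore gives

$$
\phi(h+s/q,\theta)\ge c_q\,\mathbb E_\theta[e^{-L_h};\tau\le h]\ge c_q\big(\phi(h,\theta)-e^{-q\varepsilon h/2}\big).
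$$

Here $c_q$ is the infimum, over the possible values of $\Theta_\tau$, of the conditional expectation of $e^{-(L_{\tau'}-L_\tau)}1_{\{\tau'<\infty\}}$. By scaling, $\liminf c_q\ge\mathbb E[e^{-\varepsilon d_s/2}]$, where $d_s$ is the first zero of $W$ after time $s$. Letting $\varepsilon\to0$ proves (21).

It remains to find the limit of $f_p(y)=\phi(T,\theta_0+y/\sqrt q)/\phi(T,\theta_0)$. For every stopping time $\tau$ we have

$$
\phi(T,\theta)\ge\mathbb E_\theta[e^{-L_\tau}\phi(T,\Theta_\tau);\tau<\infty].
$$

Taking for $\tau$ the hitting time of a point and using scaling, we get

$$
f_p(y)\ge\big(e^{-\nu|y-y'|}-o(1)\big)f_p(y')
$$

locally uniformly in $y,y'$. By the Arzelà–Ascoli argument, $f_p$ converges locally uniformly, along a sequence, to a continuous $f>0$ with $f(0)=1$. If $\nu=0$, the same inequality gives $f=1$.

Let $\nu>0$, and let $\tau$ be the exit time from $\theta_0+[-l,l]/\sqrt q$. For large $q$ we have $L_t\ge\nu^2qt/4$ on $[0,\tau]$. Hence, for $\theta$ in this interval,

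$$
\phi(T,\theta)=\mathbb E_\theta[e^{-L_\tau}\phi(T-\tau,\Theta_\tau);\tau\le T/4]+o(\phi(T,\theta_0)).
$$

Iterating (21), we find on $\{\tau\le T/4\}$ that

$$
1\le\phi(T-\tau,\Theta_\tau)/\phi(T,\Theta_\tau)\le(1+o(1))^{q\tau+1}.
$$

The factor $e^{-L_\tau}$ dominates this growth, so scaling lets us pass to the limit. We obtain $f(y)=\mathbb E[e^{-\nu^2\tau_l/2}f(y+W_{\tau_l})]$, where $\tau_l$ is the exit time of $y+W$ from $[-l,l]$. Thus $f''=\nu^2f$ on $\mathbf R$. Since $f>0$ and $f(0)=1$, it has the stated form. □

When $\rho=0$, we let $p\to1$ along the sequence of Lemma 6 from now on. The exponent $\beta=\bar k/\nu^2$ enters through the law of the maximum of a Brownian motion with drift: for $\nu>0$,

$$
\Gamma:=\sup_{s\ge0}\,e^{\nu W_s-\bar ks/2}\qquad\text{satisfies}\qquad\mathbb P[\Gamma>x]=x^{-\beta},\quad x\ge1.\tag{22}
$$

If $\beta=\infty$, the expression $a^\beta$ is to be read as 0 for all $a\in[0,1]$.

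LEMMA 7. *There is a constant $C\ge1$ with the following property. For all $s,\varepsilon>0$ and all $p$ sufficiently close to 1,*

$$
\mathbb E\big[X_\sigma^p\,(a\,\Xi^p_\sigma-C1_{\{\sigma\le s\}})^+\big]\le Ca^\beta+\varepsilon,\qquad X\in\mathcal X(1),\ a\in[0,1].\tag{23}
$$

PROOF. By (9), $\mathbb E[X^p_\sigma\Xi^p_\sigma]\le1$. This proves the lemma when $\beta=1$. It also shows that the left side of (23) is 1-Lipschitz in $a$, so it suffices to treat a fixed $a$.

Suppose first that $\rho\ne0$. Given $\theta\in J$, use the constant strategy $\pi=\pm4|J|q/\rho$ until $\Theta$ hits $\theta$ or until time $1/q$, whichever comes first. Here $|J|$ is the length of $J$, and the sign is that of $\theta-\theta_0$. Since $(1-p)q\le1$, the second factor in (18) stays above a positive constant independent of $p$ and $\theta$.

The first factor in (18) defines a measure under which $\Theta$ has the additional drift $\pm4p|J|q$, directed towards $\theta$. Under this measure, for $p$ near 1 and all $\theta\in J$, the point $\theta$ is hit before time $1/q$ with probability at least $1/2$. By (9) there is $c_1>0$ with $m_p\ge c_1m_p(1/q,\theta)$. Together with (19) this gives

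$$
m_p(t,\theta)\le e^{-q\underline kt/2}\,m_p(0,\theta)\le e^{-q\underline kt/2}e^{\bar k/2}\,m_p(1/q,\theta)\le Ce^{-q\underline kt/2}\,m_p,\qquad\theta\in J.
$$

The left side of (23) is then at most $2Ce^{-q\underline ks/2}$, which tends to 0.

Now let $\rho=0$ and $\beta>1$. Let $\tau$ be the exit time of $(qt,\sqrt q(\Theta_t-\theta_0))$ from the rectangle $[0,l]\times[-l,l]$. For large $q$ we have $\tau\le s\wedge T$, and so

$$
(a\Xi^p_\sigma-1_{\{\sigma\le s\}})^+\le\sup_{t\le\tau}\,(a\Xi^p_t-1)^++\Xi^p_\sigma1_{\{\sigma>\tau\}}.
$$

Also $X_\sigma^p\le2Z_\sigma(1+X_\sigma)$. The process $Z(1+X)$ is a nonnegative stochastic integral with respect to $B$, starting at 2. It is therefore a supermartingale conditionally on $W$. By (20), $\Xi^p$ is a supermartingale adapted to $W$, so $Z(1+X)\Xi^p$ is a supermartingale too. It follows that the left side of (23) is at most

$$
4\,\mathbb E\Big[\sup_{t\le\tau}\,(a\Xi^p_t-1)^++\Xi^p_\tau\Big].
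$$

By Lemma 6, scaling and convexity, the upper limit of this expression as $p\to1$ is at most

$$
4\,\mathbb E[(a\Gamma-1)^+]+4\,\mathbb E[F(\tau_l,W_{\tau_l})],
$$

where $\tau_l$ is now the exit time of $(t,W_t)$ from the rectangle. The first term equals $4a^\beta/(\beta-1)$ by (22) if $\nu>0$, and vanishes if $\nu=0$. The second tends to 0 as $l\to\infty$, because $F(t,W_t)\to0$ and $\Gamma$ is integrable. □

PROOF OF THEOREM 3. We choose $p_n\uparrow1$ and $s_n\downarrow0$ inductively, starting from $s_0=T$. Given $s_{n-1}$, take $p_n$ so close to 1 that $m_{p_n}\ge2^n$ and (23) holds with $s=s_{n-1}$ and $\varepsilon=2^{-n}$. Then take $s_n<s_{n-1}/2$ so small that

$$
\mathbb P[\sigma\le s_n]^{1-p_n}\le2^{-n}.\tag{24}
$$

If $\beta<\infty$ we impose further requirements. Suppose that $c\ge1/2$ in Lemma 6; otherwise replace $W$ by $-W$ below. With $q_n=p_n/(1-p_n)$ and a constant $l_n$, put

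$$
\Gamma_n=\sup_{s_n\le t\le l_n/q_n}\exp\big(\nu\sqrt{q_n}\,(W_t-W_{s_n})-\bar kq_nt/2\big).
$$

At step $n$ we first take $l_n$ large, then $p_n$ close to 1, and then $s_n$ small. By (22), Lemma 6 and the bound $F(s,y)\ge\frac12e^{\nu y-\bar ks/2}$, we can ensure that $s_n<l_n/q_n\le s_{n-1}$ and

$$
\mathbb P[\Gamma_n>x]\ge x^{-\beta}-2^{-n}\ \ (x\ge1),\qquad
\mathbb P\Big[\sup_{t\le s_{n-1}}\Xi^{p_n}_t<\Gamma_n/4\Big]\le2^{-n}.\tag{25}
$$

The $\Gamma_n$ are independent, since they depend on increments of $W$ over nonoverlapping intervals.

As $m_{p_n}\ge2^n$, the series $U_a$ is a utility function for every bounded $a\neq0$. Denote its value function by $u_a$.

We first show that $a\in\ell^\beta$ is sufficient for (3). Let $\|a\|_\beta\le1$ and let $X\in\mathcal X(1)$ be elementary. By (8) and (23),

$$
\mathbb E[U_a(X_T)]\le\sum_n\mathbb E[X_\sigma^{p_n}a_n\Xi_\sigma^{p_n}]\le C+1+C\sum_n\mathbb E[X_\sigma^{p_n};\sigma\le s_{n-1}].
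$$

Hölder's inequality and (24) give $\mathbb E[X_\sigma^{p_n};\sigma\le s_n]\le2^{1-n}$. The events $\{s_n<\sigma\le s_{n-1}\}$ are disjoint, and $X_\sigma^{p_n}\le1+X_\sigma$. The last sum is therefore at most $2+3$. By homogeneity,

$$
u_a(1)\le(1+6C)\|a\|_\beta.\tag{26}
$$

For necessity we need only consider $\beta<\infty$, and we may assume that $a_n\le1$. Let $u_a(1)<M<\infty$, with $M\ge1$. We have $u_a(t,\Theta_t,1)\ge a_n\Xi_t^{p_n}$. By Lemma 2 and the second inequality in (25), almost surely $a_n\Gamma_n\le4M$ for all large $n$. Independence and the Borel–Cantelli lemma give $\sum_n\mathbb P[a_n\Gamma_n>4M]<\infty$. By the first inequality in (25), $\sum_na_n^\beta<\infty$. This proves item 1.

Finally, let $a\in\ell^\beta$. For $x\ge1$ and every $j$, concavity and (26) give

$$
x\limsup_na_n\le\sup_na_nx^{p_n}\le u_a(x)\le\sum_{n<j}a_nx^{p_n}+(1+6C)\,x\,\|(a_n)_{n\ge j}\|_\beta .
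$$

Hence $u_a$ satisfies (5) if and only if $a_n\to0$. Item 2 now follows from item 1 and Theorem 1. □
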